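# CONVEX BANDITS REVISITED: THE EXACT DEPENDENCE OF THE REGRET ON THE HORIZON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider bandit problems whose arms form a convex body in $\mathbb R^d$ and whose losses are convex, with losses and observations in $[0,1]$. For fixed $d$, the optimal expected regret after $T$ trials has been known up to logarithmic factors. We determine it up to a factor that depends only on $d$, and polynomially so. For stochastic losses we give an elimination algorithm with regret at most $const\cdot d^{17}\sqrt T$. For losses fixed in advance by an adversary, the optimal regret is of order $\sqrt{T\log T}$. More precisely, if each loss function is known to vary by at most $\Delta\in[T^{-1/2},1]$, it lies between $const\cdot\sqrt{T\log(\mathrm e+T\Delta^2)}$ and $const\cdot d^5\log(2d)\sqrt{T\log(\mathrm e+T\Delta^2)}$, where the upper bound is nonconstructive. In particular, the nonstochastic problem is strictly harder than the stochastic one, even on an interval.

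## 1. INTRODUCTION

In the convex bandit problem, the set of *arms* is a compact convex set $A\subset\mathbb R^d$ with nonempty interior. Convex loss functions $f_1,\dots,f_T:A\to[0,1]$ are fixed before play begins and are hidden from the learner. In trial $t$ the learner picks an arm $X_t$, possibly at random. It then observes a number $Y_t\in[0,1]$ whose mean, given $X_t$ and the past, is $f_t(X_t)$. This includes exact observations $Y_t=f_t(X_t)$. The (expected) *regret* is

$$\mathbb E\sum_{t=1}^T f_t(X_t)-\inf_{x\in A}\sum_{t=1}^T f_t(x).$$

The problem is *stochastic* if all $f_t$ equal one function $f$. Otherwise it is *nonstochastic*. We assume neither smoothness nor a Lipschitz bound. Throughout, $const$ denotes a positive absolute constant, $\log$ the natural logarithm, and $B$ the Euclidean unit ball.

The first regret bounds, of order $T^{3/4}$ for Lipschitz losses, are due to Kleinberg [14] and Flaxman et al. [11]. Agarwal et al. [1] reached $\sqrt T$ up to logarithmic factors in the stochastic case. In the nonstochastic case, Bubeck et al. [7] proved a bound of order $\sqrt T\log T$ for $d=1$. Higher dimensions followed in [8, 9], and Lattimore [15] obtained $d^{2.5}\sqrt T\log T$. Later work has lowered the power of $d$, in the best cases to $3/2$ [12, 5], and has raised it in the lower bound [18]. A survey is given in [16].

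All these upper bounds exceed $\sqrt T$ by an unbounded factor. Regret of order $\sqrt T$ is known under curvature assumptions [10]. For general convex losses, to our knowledge, the dependence on $T$ has not been settled in either model, even for $d=1$.

For finitely many arms, Auer and Ortner [3] showed how to remove the logarithm of the horizon. Their algorithm halves a guess $\Delta_m$ of the gaps in each round $m$, and eliminates arms with an error probability of about $1/(T\Delta_m^2)$. So large an error probability is affordable because a mistake in round $m$ costs only about $\Delta_m$ per trial afterwards. Round $m$ then costs $\log(T\Delta_m^2)/\Delta_m$ per arm. For $\Delta_m=2^{-m}$ and any fixed $k$ we have

$$\sum_{m:\ \Delta_m\ge T^{-1/2}}\frac{\log^k(\mathrm e+T\Delta_m^2)}{\Delta_m}=O(\sqrt T).\tag{1}$$

Two difficulties arise for convex losses. First, the minimum may lie at the foot of a very steep wall, so that the learner must keep trying arms whose loss may be large. Second, the number of arms tried in the last rounds must not grow with $T$. We deal with the first by abandoning an arm once its observed losses exceed a budget. We deal with the second by choosing new coordinates in each round. This gives regret at most

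$$const\cdot d^{17}\sqrt T$$

in the stochastic problem (Theorem 3.1), which is optimal in $T$.

### 1.1. Stochastic versus nonstochastic losses

With $K$ unrelated arms, both models have optimal regret of order $\sqrt{KT}$ [2]. For convex losses the two rates differ. Say that the losses have *spread* at most $\Delta$ if $\sup f_t-\inf f_t\le\Delta$ for all $t$. This always holds with $\Delta=1$. For fixed $d$ and known $\Delta\in[T^{-1/2},1]$, we show that the optimal nonstochastic regret is of order

$$\sqrt{T\log(\mathrm e+T\Delta^2)}$$

on every convex body (Theorems 4.1 and 5.1). The quantity $\log(T\Delta^2)$ of [3] thus reappears in a minimax rate. It counts the scales at which the best arm has to be located. For a fixed loss function the coarse scales are cheap, as in (1). An adversary can change the function so that all scales are equally expensive.

Our powers of $d$ are larger than the best known ones. The improvement concerns the dependence on $T$.

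## 2. ELIMINATION FOR CONVEX LOSSES

Consider the stochastic problem with known horizon, and let $f^*:=\inf f$. For a level $\ell$ define the convex set

$$C(\ell):=\{(x,z)\in A\times\mathbb R\mid f(x)\le z\le\ell\}\subset\mathbb R^{d+1}.$$

For a simplex $P\subset\mathbb R^{d+1}$ with barycentric coordinates $\beta_1,\dots,\beta_{d+2}$, let $P^{[r]}$ be the set where $|\beta_i|\le r$ for all $i$.

Let $\Delta_m:=2^{1-m}$. The algorithm maintains a level $\ell_m$ and a simplex $P_m$. We call *state $m$ good* if

$$\Delta_m/2\le\ell_m-f^*\le\Delta_m\qquad\text{and}\qquad P_m\subset C(\ell_m)\subset P_m^{[3]}.\tag{2}$$

**Parameters.** The following numbers depend only on $d$:

$$R:=21(d+2)^{3/2},\qquad \sigma:=\frac1{64R^2},\qquad \kappa:=\frac1{2^{15}(d+1)R^4},\qquad N:=\lceil\kappa^{-2}\rceil,$$

$$Q:=(N+1)\lceil\log_2\tfrac1\kappa\rceil,\qquad S:=1+\big\lfloor(d+2)\log_2(21\sqrt{d+2})\big\rfloor,\qquad L:=1+2(d+2)S.$$

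Let $M$ be the least $m\ge0$ with $\Delta_m\le d^{17}/\sqrt T$. For $m\le M$ put

$$\delta_m:=\frac{\Delta_M^2}{\Delta_m^2},\quad \varepsilon_m:=\frac{\kappa\Delta_m}{16R},\quad k_m:=\Big\lceil\log_2\frac{2L}{\delta_m}\Big\rceil,\quad q_m:=LQk_m,\quad n_m:=\Big\lceil\frac{2}{\varepsilon_m^2}\log\frac{2q_m}{\delta_m}\Big\rceil.$$

**Tests.** In round $m$, membership of a point $(x,z)$ in $C(\ell)$ is tested as follows. If $x\notin A$ or $z\notin[0,\ell]$, reject without playing. Otherwise play $x$ up to $n_m$ times, and reject as soon as the sum of the differences $Y_t-z$ exceeds $n_m\varepsilon_m/2$. Accept if this never happens.

**Minimizing an affine function.** The subroutine $\mathrm{Min}(\phi,\ell,P)$ uses tests to minimize a nonconstant affine function $\phi$ approximately over $C(\ell)$. Reductions of optimization to membership are well known, see [17]. We need only modest accuracy, so the gradient estimate of [11] suffices.

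Represent a point by its barycentric coordinates for $P$, minus those of the centroid, divided by $21\sqrt{d+2}$. These are Euclidean coordinates on a space of dimension $d+1$, in which

$$R^{-1}B\subset P\qquad\text{and}\qquad P^{[21]}\subset B.\tag{3}$$

Shift and scale $\phi$ so that $\phi(u)=\langle a,u\rangle$ with $|a|=1$.

For $u\in2B$ we compute a number $\hat G(u)$ by bisection. Start with $[t_-,t_+]=[1,2R]$ and test $u/t$, where $t$ is the midpoint. Set $t_+:=t$ if the test accepts and $t_-:=t$ otherwise. After $\lceil\log_2(1/\kappa)\rceil$ tests, put

$$\hat G(u):=(1+\kappa)t_+,\qquad \hat h(u):=\phi(u)+\hat G(u)-1.$$

A *run* starts at $u_1=0$. For $j=1,\dots,N$ it draws $\omega_j$ uniformly from the unit sphere and sets

$$u_{j+1}:=\text{the projection onto }B\text{ of }\ u_j-\frac{\hat h(u_j+\sigma\omega_j)}{4R\sqrt N}\,\omega_j.$$

It returns $\bar u/\hat G(\bar u)$, where $\bar u$ is the average of $u_1,\dots,u_N$. A run makes $Q$ tests. In round $m$, a call of Min performs $k_m$ runs and returns the result with the smallest value of $\phi$.

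The algorithm is shown in Figure 1. It stops when the horizon is reached. The way it enlarges the simplex follows the construction of barycentric spanners in [4].

---

**Input:** The set of arms $A$ and the horizon $T$.

**Initialization:** Let $\ell_0:=2$, and let $P_0$ be a simplex of maximal volume in $A\times[1,2]$.

**For rounds** $m=0,\dots,M-1$ **do:**

*Lower the level.* Let $\hat u=(\hat x,\hat z):=\mathrm{Min}(z,\ell_m,P_m)$, where $z$ is the last coordinate. Set

$$\ell_{m+1}:=\min\{\ell_m,\ \max\{\hat z,0\}+\Delta_m/4\},\qquad P':=\hat u+\tfrac14(P_m-\hat u).$$

*Enlarge the simplex.* Set $P:=P'$ and repeat the following at most $S$ times.

- For each barycentric coordinate $\beta_i$ of $P$ and both signs, call $\mathrm{Min}(\pm\beta_i,\ell_{m+1},P')$.
- If a call for some $i$ returns $u$ with $|\beta_i(u)|\ge2$, pick one such call and replace the $i$-th vertex of $P$ by $u$. Otherwise leave the loop.

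Set $P_{m+1}:=P$.

**Exploitation:** For $m=M,M-1,\dots,0$, let $x_m$ consist of the first $d$ coordinates of the centroid of $P_m$. If $x_m\in A$, play it until the sum of the differences $Y_t-(\ell_m+\Delta_m)$ exceeds $\log(1/\delta_m)/\Delta_m$. Then abandon it and go on to $m-1$.

FIGURE 1. The elimination algorithm for convex losses.

---

## 3. A REGRET BOUND FOR STOCHASTIC LOSSES

**Theorem 3.1.** *For every convex body $A\subset\mathbb R^d$, every convex $f:A\to[0,1]$ and every $T\ge1$, the regret of the algorithm in Figure 1 in the stochastic problem is at most $const\cdot d^{17}\sqrt T$.*

**Remark 3.2.** By convexity, the average $\bar X$ of the played arms satisfies $\mathbb Ef(\bar X)-f^*\le const\cdot d^{17}/\sqrt T$. Hence there is no logarithmic factor in the error of noisy derivative-free convex optimization either.

Say that a test in round $m$ *errs* if it rejects a point of $C(\ell)$, or accepts a point with $f(x)>z+\varepsilon_m$. In either case a partial sum of the martingale differences $Y_t-f(x)$ deviates by $n_m\varepsilon_m/2$ in a given direction. By the maximal form of Hoeffding's inequality [13], the conditional probability that a test errs is at most

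$$\exp(-n_m\varepsilon_m^2/2)\le\frac{\delta_m}{2q_m}.\tag{4}$$

An *ideal* test is a test whose answer is reversed whenever it errs.

**Lemma 3.3.** *Let $C=C(\ell)$ satisfy $P\subset C\subset P^{[21]}$ and $\ell-f^*\ge\Delta_m/4$. With ideal tests, a call of $\mathrm{Min}(\phi,\ell,P)$ in round $m$ returns a point $u\in C$. With probability at least $1-\delta_m/(2L)$ it satisfies*

$$\phi(u)\le\inf_C\phi+\tfrac1{16}\Big(\sup_C\phi-\inf_C\phi\Big).\tag{5}$$

*Proof.* We use the coordinates of (3), so that $R^{-1}B\subset C\subset B$.

Let $v$ be the vector that increases $z$ by $\varepsilon_m$ and leaves $x$ unchanged. Since $C$ contains a vertical segment of height $\Delta_m/8$, we have $|v|\le16\varepsilon_m/\Delta_m=\kappa/R$. Hence $-v/\kappa\in C$. If $u$ is accepted, then $u+v$ lies in the epigraph of $f$, and so does

$$\frac u{1+\kappa}=\frac1{1+\kappa}(u+v)+\frac\kappa{1+\kappa}\Big(-\frac v\kappa\Big).$$

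This point lies between $u$ and the origin, so its height is at most $\ell$. Thus an accepted $u$ has $u/(1+\kappa)\in C$, while a rejected $u$ is not in $C$.

Let $G(u):=\inf\{t\ge1\mid u/t\in C\}$. This function is convex and $R$-Lipschitz. The bisection preserves the two properties $t_-\le G(u)$ and $u/((1+\kappa)t_+)\in C$, and it ends with $t_+-t_-\le2R\kappa$. Therefore

$$u/\hat G(u)\in C,\qquad G(u)\le\hat G(u)\le G(u)+4R\kappa.\tag{6}$$

In particular, each run returns a point $u'\in C$.

The function $h:=\phi+G-1$ is convex and $2R$-Lipschitz, and it equals $\phi$ on $C$. Since $|\phi(u')|\le1$, (6) gives

$$\phi(u')=\phi(\bar u)-(\hat G(\bar u)-1)\phi(u')\le h(\bar u)+4R\kappa.$$

Let $h_\sigma(u)$ be the average of $h$ over $u+\sigma B$. Then $h\le h_\sigma\le h+2R\sigma$. By the divergence theorem,

$$\nabla h_\sigma(u)=\frac{d+1}\sigma\,\mathbb E[h(u+\sigma\omega)\,\omega].$$

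Fix $u\in C$. Expanding $|u_{j+1}-u|^2$ and using $|\hat h|\le4R$ yields

$$\sum_{j=1}^N\hat h(u_j+\sigma\omega_j)\langle\omega_j,u_j-u\rangle\le4R\sqrt N.$$

By (6), replacing $\hat h$ by $h$ changes each term by at most $8R\kappa$. Taking expectations and using the convexity of $h_\sigma$, we get

$$\mathbb E\phi(u')-\inf_C\phi\le2R\sigma+\frac{d+1}\sigma\Big(\frac{4R}{\sqrt N}+8R\kappa\Big)+4R\kappa\le2R\sigma+\frac{16R(d+1)\kappa}\sigma=\frac1{16R}.$$

As $\sup_C\phi-\inf_C\phi\ge2/R$, Markov's inequality shows that a run satisfies (5) with conditional probability at least $1/2$. All $k_m$ runs fail with probability at most $2^{-k_m}\le\delta_m/(2L)$. □

**Lemma 3.4.** *State $0$ is good. If state $m<M$ is good, then state $m+1$ is good with conditional probability at least $1-\delta_m$.*

*Proof.* Replacing the $i$-th vertex of a simplex by $u$ multiplies its volume by $|\beta_i(u)|$. Hence the coordinates of $P_0$ satisfy $|\beta_i|\le1$ on $A\times[1,2]$. For $z\in[0,1]$ we have $(x,z)=2(x,1)-(x,2-z)$, so $|\beta_i|\le3$ on $A\times[0,2]$. This proves (2) for $m=0$.

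Round $m$ makes at most $L$ calls and $q_m$ tests. By (4) and Lemma 3.3, the following holds with probability at least $1-\delta_m$: no test errs, and every call that meets the assumptions of Lemma 3.3 satisfies its conclusion. Assume this event.

The first call gives $\hat u\in C(\ell_m)$ with $f^*\le\hat z\le f^*+\Delta_m/16$. Therefore $\ell_{m+1}=\hat z+\Delta_m/4$, and

$$\Delta_{m+1}/2\le\ell_{m+1}-f^*\le\Delta_{m+1}.$$

By convexity $P'\subset C(\ell_m)$, and the points of $P'$ have height at most $\hat z+(\ell_m-\hat z)/4\le\ell_{m+1}$. If $\beta_i$ are the coordinates of $P_m$, those of $P'$ are $4\beta_i(\cdot)-3\beta_i(\hat u)$. Consequently

$$P'\subset C(\ell_{m+1})\subset (P')^{[21]},$$

and Lemma 3.3 applies to all remaining calls of the round.

The simplex $P$ stays in $C(\ell_{m+1})$, and each replacement at least doubles its volume. By Hadamard's inequality, this volume never exceeds $(21\sqrt{d+2})^{d+2}$ times that of $P'$. So there are fewer than $S$ replacements, and the loop ends with a pass that finds none.

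For a coordinate $\beta_i$ of the final simplex, let $b:=\sup_{C(\ell_{m+1})}|\beta_i|$. By (5), the last pass found a point $u$ with $|\beta_i(u)|\ge7b/8$. Since $|\beta_i(u)|<2$, we get $b<3$. □

*Proof of Theorem 3.1:* If $M=0$, the trivial bound $T$ suffices. So assume $M\ge1$, which gives $\Delta_M>d^{17}/(2\sqrt T)$. To define all states, imagine that rounds cut off by the horizon are completed with additional trials.

Let $m^*$ be the largest $m\le M$ such that states $0,\dots,m$ are all good. By Lemma 3.4,

$$\mathbb E\Delta_{m^*}\le\Delta_M+\sum_{m<M}\delta_m\Delta_m\le2\Delta_M.\tag{7}$$

In each trial the observation is compared with a level $z_t\ge0$. This is $z$ during a test of $(x,z)$, and $\ell_m+\Delta_m$ while $x_m$ is exploited. The regret equals

$$\mathbb E\sum_t(Y_t-z_t)+\mathbb E\sum_t(z_t-f^*).\tag{8}$$

The stopping rules control the first sum whether or not the states are good. We distinguish two kinds of trials.

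**Case (a):** *Trials in a round $m<M$.* There are at most $T_m:=q_mn_m$ of them. Each test adds at most $n_m\varepsilon_m/2+1\le n_m\Delta_m$ to the first sum in (8). The levels $\ell_m$ never increase, so $z_t-f^*\le\Delta_m+\Delta_{m^*}$. By (7), round $m$ contributes at most $3T_m\Delta_m$ to the regret.

Up to absolute constants, $L\le d^2\log(2d)$, $Q\le d^{14}\log(2d)$ and $\varepsilon_m^{-2}\le d^{17}\Delta_m^{-2}$. Likewise, $k_m$ and $\log(2q_m/\delta_m)$ are at most $const\cdot(M-m)\log(2d)$. Hence $T_m\le const\cdot d^{34}(M-m)^2\Delta_m^{-2}$, and all rounds together contribute at most

$$const\cdot\frac{d^{34}}{\Delta_M}\sum_{j\ge1}j^22^{-j}\le const\cdot d^{17}\sqrt T.$$

**Case (b):** *Trials in the exploitation phase.* Their contribution to the first sum in (8) is at most

$$\sum_{m=0}^M\Big(\frac{\log(1/\delta_m)}{\Delta_m}+1\Big)\le\frac{5}{\Delta_M}.$$

If state $m$ is good, then $x_m\in A$ and $f(x_m)\le\ell_m$. By Hoeffding's lemma, $\exp\big(\Delta_m\sum(Y_t-\ell_m-\Delta_m)\big)$ is then a supermartingale while $x_m$ is played. So $x_m$ is abandoned with conditional probability at most $\delta_m$. The arm $x_0$ is never abandoned, as its level is $4$.

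Let $m'$ be the largest $m\le m^*$ for which $x_m$ is not abandoned. Only arms $x_m$ with $m\ge m'$ are exploited, and therefore $z_t-f^*\le2\Delta_{m'}$. If $m'<m^*$, the arm of the good state $m'+1$ was abandoned. Thus

$$\mathbb E\Delta_{m'}\le\mathbb E\Delta_{m^*}+\sum_{m=1}^M\delta_m\Delta_{m-1}\le6\Delta_M.$$

The exploitation phase contributes at most $5/\Delta_M+12T\Delta_M\le const\cdot d^{17}\sqrt T$. Adding the two cases proves the theorem. □

## 4. WHEN THE LOSSES ARE NONSTOCHASTIC

**Theorem 4.1.** *For every convex body $A\subset\mathbb R^d$, every $T\ge1$ and every $\Delta\in(0,1]$, there is a randomized strategy whose regret on each fixed sequence of convex losses $f_t:A\to[0,1]$ with spread at most $\Delta$ is at most*

$$const\cdot d^5\log(2d)\sqrt{T\log(\mathrm e+T\Delta^2)}.$$

As in [7, 8, 15], we pass to a Bayesian problem and compare regret with information, following Russo and Van Roy [19]. We explore by moving a small central distribution towards the possible best arms, which is the kernel idea of [9].

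The earlier Bayesian arguments lose one factor $\sqrt{\log T}$ for the entropy of the best arm, and at least one more for treating many scales at once. We treat one scale at a time. Distant candidates are pulled in and given a larger weight, and information is measured on a finite set of labels whose size does not depend on $T$. The only logarithm of $T$ comes from the number of changes of scale.

### 4.1. Strategy

**Reduction to a prior.** By John's theorem we may assume $B\subset A\subset dB$. Let

$$\eta:=\frac1{2\sqrt{\mathrm e+T\Delta^2}},\qquad A':=(1-\eta)A.$$

Since $A'+\eta B\subset A$, each $f_t$ is $(1/\eta)$-Lipschitz on $A'$. The learner replaces $Y_t$ by a random bit with mean $(1+Y_t)/3$ and uses only these bits. Given $X_t$ and the past, the bit has mean $F_t(X_t)$, where $F_t:=(1+f_t)/3\in[1/3,2/3]$.

Fix a finite $(\eta/T^2)$-net of $A'$. Rounding the arms of a strategy in $A'$ to this net changes each loss and each bit probability by at most $1/T^2$. By coupling the bits, it changes the regret by at most $2$. There are only finitely many deterministic strategies on the net. By the minimax theorem it therefore suffices to bound the average regret under a known, finitely supported prior on loss sequences, using a strategy that plays in $A'$.

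Fix such a prior. For each sequence, let $x^*$ minimize its total loss up to an error of $1$. Let $\chi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, independent of everything else and never observed. Put

$$Z:=(1-2\eta)x^*+\eta\chi\in A'.$$

By convexity $f_t(Z)\le f_t(x^*)+2\eta\Delta$, and $2\eta\Delta T\le\sqrt T$. Write $\mathbb E_t$ for expectation given the arms and bits before trial $t$. The average regret is then at most

$$1+\sqrt T+3\,\mathbb E\sum_{t=1}^T r_t,\qquad\text{where } r_t:=\mathbb E_t[F_t(X_t)-F_t(Z)].\tag{9}$$

**Frames.** A *frame* is an invertible affine map $\theta$ of $\mathbb R^d$. We write $\det\theta$ for the determinant of its linear part, and define

$$\Phi_t(\theta):=\mathbb E_t|\theta(Z)|-\log|\det\theta|.$$

The initial frame is the identity. Before trial $t$, the current frame $\theta$ is replaced repeatedly, as long as some $\theta'$ has $\Phi_t(\theta')<\Phi_t(\theta)-1$. By continuity we can always take the first such $\theta'$ in a fixed list of the frames with rational coefficients. A *round* is a maximal sequence of trials with no replacement between them.

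**Labels.** Set

$$\lambda:=10^{-6}d^{-4},\qquad s:=\sqrt\lambda/140,\qquad \gamma:=s/(30d^2).$$

For the current frame let $z:=\theta(Z)$ and $w:=1+|z|/d$. Round each coordinate of the vector $(1/w,z/w)$ randomly and without bias to a neighbouring multiple of $\gamma$. Call the result $V=(V_0,V_1)\in\mathbb R\times\mathbb R^d$. The rounding is independent of everything else given $Z$.

Since $|z|/w\le d$, the label $V$ ranges over a set of size $K\le(2d/\gamma+3)^{d+1}$. Thus

$$\log(10K)\le const\cdot d\log(2d).\tag{10}$$

**Arm selection.** In trial $t$ we identify each arm $x$ with $\theta(x)$. For each label $v=(v_0,v_1)$ define

$$\bar z:=\mathbb E_tz,\qquad \zeta_v:=v_1-v_0\bar z,\qquad \nu_v:=\mathbb E_t[w\,\mathbf 1\{V=v\}],\qquad W:=\sum_v\nu_v.$$

Labels with $\nu_v=0$ are ignored. Let $k_\circ$ be the uniform density on $\bar z+sB$, and let $k_v$ be the uniform density on $\bar z+\lambda\zeta_v+(1-2\lambda)sB$. The learner draws $X_t$ from the density

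$$\pi:=\frac{k_\circ+\bar k}2,\qquad\text{where }\bar k:=\frac1W\sum_v\nu_vk_v.$$

We check below that $\pi$ is supported in $A'$.

### 4.2. Analysis

**Lemma 4.2.** *The expected number of rounds is at most $1+d+d\log(d/\eta)$. In each trial, for all unit vectors $u$,*

$$\mathbb E_t|z|\le4d\qquad\text{and}\qquad\mathbb E_t|\langle u,z-\bar z\rangle|\ge1/7.\tag{11}$$

*Proof.* Let $D$ be the linear part of a frame $\theta$. Under every posterior, $\chi$ is symmetric and independent of $x^*$. Together with Hadamard's inequality and the inequality of the means, this gives

$$\mathbb E_t|\theta(Z)|\ge\frac\eta d\sum_i|De_i|\ge\eta\,|\det D|^{1/d}.$$

Hence $\Phi_t(\theta)\ge\min_{a>0}(\eta a-d\log a)\ge-d\log(d/\eta)$. In particular, the replacements before a trial terminate.

The initial value of $\Phi$ is at most $d$. Updating the posterior preserves its expectation, and each replacement lowers it by more than $1$. This proves the first claim.

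For (11) we use that no frame improves on the current one by more than $1$. The frame $\theta/2$ changes $\Phi_t$ by $d\log2-\mathbb E_t|z|/2$, so $\mathbb E_t|z|\le2+2d\log2\le4d$. The frame

$$x\mapsto\theta(x)+(\mathrm e^2-1)\langle u,\theta(x)-\bar z\rangle u$$

changes $\Phi_t$ by at most $(\mathrm e^2-1)\mathbb E_t|\langle u,z-\bar z\rangle|-2$. This gives the second inequality. □

**Lemma 4.3.** *Let $\zeta$ be a bounded random vector with mean zero and $\mathbb E|\langle u,\zeta\rangle|\ge\rho>0$ for all unit vectors $u$. Then the convex hull of its support contains $(\rho/2)B$. If $\xi$ has mean zero and $|\xi|\le\rho/2$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\zeta)$ for every bounded convex function $\varphi$ on this hull.*

*Proof.* Consider the vectors $\mathbb E[h\zeta]$, where $h$ ranges over all random variables with values in $[0,1]$. They form a compact convex subset of the hull. Its support function is $\mathbb E\max\{\langle u,\zeta\rangle,0\}\ge\rho/2$, so it contains $(\rho/2)B$.

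Subtracting an affine function, we may assume $\varphi\ge0=\varphi(0)$. For $y=\mathbb E[h\zeta]$ we then have $\varphi(y)\le\mathbb E\varphi(h\zeta)\le\mathbb E\varphi(\zeta)$. Now average over $y=\xi$. □

We collect some consequences. By (11), $1\le W\le5$ and $|\bar z|\le4d$. By the definition of the labels,

$$\zeta_V=\frac{z-\bar z}w+\xi,\qquad\text{where }\ \mathbb E_t[\xi\mid Z,F_t]=0\ \text{ and }\ |\xi|\le5d\gamma=\frac s{6d}.\tag{12}$$

Hence $|\zeta_v|\le6d$. Since $6d\lambda\le s/d$, the densities $k_\circ$ and $k_v$ are all supported in

$$\bar z+(1+1/d)\,sB.\tag{13}$$

By (11) and Lemma 4.3, the much larger ball $\bar z+B/14$ lies in $A'$. So the strategy plays in $A'$.

Fix a trial $t$ and write $F:=F_t$. For a function $g$ and a density $k$, let $g(k):=\int gk$. Define

$$\bar F:=\mathbb E_tF,\qquad F_v:=\frac{\mathbb E_t[w\,\mathbf 1\{V=v\}F]}{\nu_v},\qquad g_v:=F_v-\bar F,\qquad I_t:=\sum_v\nu_v\int g_v^2\,\pi.$$

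**Lemma 4.4.** *In each trial, $r_t\le\sqrt{40I_t}/\lambda$.*

*Proof.* Translate so that $\bar z=0$, leaving $w$ and $\zeta_v$ unchanged. Let $U,U'$ be independent and uniform on $B$.

*Step 1: a lower bound on $F(z)$.* Condition on $F$ and $Z$, and put $\mu:=\lambda/w\le\lambda$. For a unit vector $u$ we have

$$\mathbb E|\langle u,sU'\rangle|\ge s\,\mathbb E\langle u,U'\rangle^2=\frac s{d+2}\ge\frac s{3d}.$$

So by Lemma 4.3, the error $\xi$ in (12) may be replaced by $sU'$, which gives

$$\mathbb E\,F(k_V)=\mathbb E\,F\big((1-2\lambda)sU+\mu z+\lambda\xi\big)\le\mathbb E\,F\big((1-2\lambda)sU+\mu z+\lambda sU'\big).$$

The last argument is a convex combination of $sU$, $z$, $sU'$ and $0$. Since $F(0)\le F(k_\circ)$, the right side is at most $(1-\mu)F(k_\circ)+\mu F(z)$. Dividing by $\mu$ and averaging over $F$ and $Z$, we obtain

$$\bar F(k_\circ)-\mathbb E_tF(z)\le\frac1\lambda\sum_v\nu_v\big(F_v(k_\circ)-F_v(k_v)\big).\tag{14}$$

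*Step 2: $\bar F(k_\circ)\le\bar F(\bar k)$.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d+2}$. Its first $d$ coordinates are uniform on $B$, and we take them to be $U$. Let $\omega^\perp$ be a uniform unit vector orthogonal to $\omega$. Then

$$(1-2\lambda)\omega+\sqrt{1-(1-2\lambda)^2}\;\omega^\perp$$

is again uniform on the sphere. Therefore $k_\circ$ is the density of $(1-2\lambda)sU+\xi'$, where $\mathbb E[\xi'\mid U]=0$ and $|\xi'|\le2s\sqrt\lambda=\lambda/70$.

Now draw $v$ with probability $\nu_v/W$, independently of $U$. By (12), $\zeta_v$ has mean zero. By Jensen's inequality and (11),

$$\mathbb E|\langle u,\lambda\zeta_v\rangle|\ge\frac\lambda W\,\mathbb E_t|\langle u,z\rangle|\ge\frac\lambda{35}.$$

Applying Lemma 4.3 to $\xi'$ and $\lambda\zeta_v$, conditionally on $U$, proves the claim.

*Step 3: comparison with $I_t$.* Substitute $F_v=\bar F+g_v$ in (14). The terms in $\bar F$ on the right add up to $(W/\lambda)(\bar F(k_\circ)-\bar F(\bar k))$. By Step 2 and $W/\lambda\ge1$, this is at most $\bar F(k_\circ)-\bar F(\bar k)$. Step 2 also gives $\bar F(\pi)\le\bar F(\bar k)$. Hence

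$$r_t\le\bar F(\bar k)-\mathbb E_tF(z)\le\frac1\lambda\sum_v\nu_v\big(g_v(k_\circ)-g_v(k_v)\big).\tag{15}$$

Each $k_v$ is bounded by the reciprocal of the volume of $(1-2\lambda)sB$, and is supported in the ball (13). Consequently

$$\int_{\bar k>0}\frac{\sum_v\nu_vk_v^2}{\bar k}\le W\Big(\frac{1+1/d}{1-2\lambda}\Big)^d\le3W.$$

Put $I':=\sum_v\nu_v\int g_v^2k_\circ$ and $I'':=\sum_v\nu_v\int g_v^2\bar k$, so that $I'+I''=2I_t$. By the Cauchy–Schwarz inequality, the sum in (15) is at most

$$\sqrt{WI'}+\sqrt{3WI''}\le\sqrt{8WI_t}\le\sqrt{40I_t}.\qquad\square$$

*Proof of Theorem 4.1:* Consider the weighted entropy $H(\nu):=\sum_v\nu_v\log(10/\nu_v)$. Let $\nu^+$ be the weights after trial $t$, computed in the frame of that trial. If arm $x$ is played, Bayes' rule gives

$$\nu_v^+=\nu_v\frac{F_v(x)}{\bar F(x)}\qquad\text{or}\qquad\nu_v^+=\nu_v\frac{1-F_v(x)}{1-\bar F(x)},$$

according as the bit is $1$ or $0$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence of two Bernoulli distributions. By Pinsker's inequality,

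$$\mathbb E_t[H(\nu)-H(\nu^+)]=\sum_v\nu_v\int\mathrm{kl}(F_v,\bar F)\,\pi\ge2I_t.$$

Within a round the frame is fixed, so the differences $H(\nu)-H(\nu^+)$ telescope. At the start of a round, $H(\nu)\le W\log(10K/W)\le5\log(10K)$. At its end $H(\nu^+)\ge0$, because $F\in[1/3,2/3]$ implies $\nu_v^+\le2\nu_v\le10$. By Lemma 4.2 and (10),

$$\mathbb E\sum_tI_t\le\tfrac52\log(10K)\big(1+d+d\log(d/\eta)\big)\le const\cdot d^2\log^2(2d)\log(\mathrm e+T\Delta^2).$$

Lemma 4.4 and the Cauchy–Schwarz inequality give $\mathbb E\sum_tr_t\le\lambda^{-1}\sqrt{40\,T\,\mathbb E\sum_tI_t}$. Inserting this into (9) proves the theorem. □

**Remark 4.5.** If the horizon is unknown, one can restart with horizons $1,2,4,\dots$. The regret is at most the sum of the regrets in these periods, so Theorems 3.1 and 4.1 remain valid with larger absolute constants. An unfinished period is covered by monotonicity of the regret in the stochastic case, and by padding with constant losses in the nonstochastic case.

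## 5. THE LOGARITHM IS NECESSARY

**Theorem 5.1.** *Let $A\subset\mathbb R^d$ be any convex body and let $T^{-1/2}\le\Delta\le1$. For every strategy there is a fixed sequence of convex quadratic losses $f_t:A\to[0,1]$ with spread at most $\Delta$ on which, even with exact observations, the regret is at least*

$$\frac1{14400}\sqrt{T\log(\mathrm e+T\Delta^2)}.$$

*In the stochastic problem, every strategy has regret at least $\sqrt T/3600$ on some instance.*

The adversary conducts a noisy binary search, in the manner of the lower bound for online classification in [6]. Arms far from the current interval are very informative, but the quadratic loss makes them expensive in the same proportion.

*Proof.* Put

$$J:=1+\lfloor\log_{512}(T\Delta^2)\rfloor,\qquad n:=\lfloor T/J\rfloor,\qquad\varepsilon:=\frac1{200\sqrt n}.$$

Then $n\ge T/(2J)\ge2^{-J}T$, so that $256^J\le512\,n\Delta^2$ and hence $16^J\varepsilon\le\Delta/8$.

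Let $\psi$ be an affine map of $A$ onto $[-1,1]$. Draw independent uniform signs $\tau_1,\dots,\tau_J$, and set

$$c_j:=\sum_{i\le j}\tau_i4^{-i},\qquad q_j(x):=16^j\varepsilon\,(\psi(x)-c_j)^2.$$

Then $0\le q_j\le\Delta/4$. Split the first $Jn$ trials into $J$ phases of length $n$. In phase $j$ the losses are

$$f_t(x):=U_t+U_t(1-U_t)\,q_j(x),$$

where the $U_t$ are independent and uniform on $[0,1]$. The remaining losses are zero. All these functions are convex quadratics with values in $[0,1]$ and spread at most $\Delta$. Averaging over $U_t$ gives the mean loss $1/2+q_j(x)/6$.

An arm with $q_j(x)=q\in[0,1/2]$ yields an observation with density

$$p_q(y)=\big((1+q)^2-4qy\big)^{-1/2},\qquad y\in[0,1].$$

We have $2/3\le p_q\le2$ and $|\partial p_q/\partial q|\le12$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives

$$\mathrm{KL}(p_q,p_{q'})\le216\,(q-q')^2.\tag{16}$$

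Consider phase $j$. Condition on the earlier signs and on the history before the phase, which are independent of $\tau_j$. Let $\mathbb P_\pm$ be the law of the history of the phase when $\tau_j=\pm1$. With $u_t:=4^j(\psi(X_t)-c_{j-1})$ we have $q_j(X_t)=\varepsilon(u_t-\tau_j)^2$. Let $\Lambda_\pm:=\mathbb E_\pm\sum_t(u_t\mp1)^2$, where the sum runs over the phase. We claim that

$$\Lambda_++\Lambda_-\ge n.\tag{17}$$

We may assume $\Lambda_+\le n$. Then $\mathbb E_+\sum_tu_t^2\le2\Lambda_++2n\le4n$. The two signs give values of $q_j(X_t)$ that differ by $4\varepsilon|u_t|$. By (16) and the chain rule,

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le216\cdot16\varepsilon^2\cdot4n<1/2.$$

By Pinsker's inequality, the measure $\min\{\mathbb P_+,\mathbb P_-\}$ has mass at least $1/2$. Integrating $(u_t-1)^2+(u_t+1)^2\ge2$ against it and summing over $t$ proves (17).

So in each phase the learner's expected sum of $q_j(X_t)$ is at least $n\varepsilon/2$. An arm $x$ with $\psi(x)=c_J$ has $q_j(x)\le\varepsilon/9$ for every $j$, since $|c_J-c_j|\le4^{-j}/3$. The regret, averaged over the random sequence of losses, is therefore at least

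$$\frac{Jn\varepsilon}6\Big(\frac12-\frac19\Big)\ge\frac{J\sqrt n}{3600}\ge\frac{\sqrt{JT/2}}{3600}.$$

As $\log(\mathrm e+T\Delta^2)\le8J$, the first claim follows.

For the second claim take $J=1$ and $n=T$. For either value of $\tau_1$, the observations are those of a stochastic problem with $f=1/2+q_1/6$. The same calculation gives the bound $\sqrt T/3600$. □

## 6. CONCLUSION

In every fixed dimension, the optimal expected regret for bounded convex losses is of order $\sqrt T$ in the stochastic problem, and of order $\sqrt{T\log T}$ against an adversary who fixes the losses in advance.

Two questions remain. We do not know whether these rates in $T$ can be combined with the best known powers of $d$ [12, 5]. Also, while the algorithm of Figure 1 is explicit, the strategy of Theorem 4.1 comes from the minimax theorem, and we do not have an efficient version of it.
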